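# A Critical Cost Cushion for Battery Wear in Real-Time Power Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lyapunov-based control of distributed storage keeps the long-term degradation (wear) of each battery within a budget, but its guarantees do not say how much of the budget is spent. We study this question for the power balancing algorithm of Sun, Dong, and Liang, with degradation costs $D$ that have zero slope at the origin and positive, nondecreasing curvature. The answer depends on the algorithm's cost cushion, which has the critical value $1/(2D''(0))$. Any $n$ units with cushions above this value by a fixed margin, and budgets at least a constant times $1/n^2$, incur total wear $O(1/n)$ on every bounded imbalance sequence. Suppose a few units with small budgets and cushions below the critical value by a fixed margin join such a fleet. For regular i.i.d. inputs and large capacities, each of them spends a fraction $1-o(1)$ of its budget as $n\to\infty$, although the asymptotically optimal cost is attainable without using it. For a common budget in an explicit range, this gives a zero-one law. Fleets consisting mostly of subcritical units with ordinary budgets are treated only under an alternating signal.

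## I. INTRODUCTION

A fleet of distributed storage (DS) units can absorb the short-term mismatch between generation and load, but doing so ages its batteries. An owner will therefore want to limit the wear that the service causes. Sun, Dong, and Liang [1] model this limit as a long-term degradation budget and enforce it with a virtual queue. They keep the queue above a positive floor, called the *cost cushion*. In their analysis, a larger cushion accelerates the price iteration in each time slot, a smaller one improves the bound on the system cost, and the budget is respected in either case.

A budget is only an upper limit. If $n$ units with quadratic degradation costs share a bounded imbalance equally, each incurs wear of order $1/n^2$, so in a large fleet most of each budget could go unused. Does the algorithm pass this saving on to the owners? Its cost guarantee cannot tell us, because the system cost depends only on the total contribution of the fleet.

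In this paper, we show that the cushion decides the answer. We assume common battery efficiencies and degradation costs $D_i$ with $D_i'(0)=0$ and positive, nondecreasing $D_i''$. The critical cushion is $a_i^*=1/(2D_i''(0))$, and cushions are compared with it up to a fixed relative margin.

- *Above the critical value,* $n$ units with budgets at least $C/n^2$ have total wear $O(1/n)$. This holds on every input sequence, whatever the rest of the fleet does.
- *Below the critical value,* a unit spends asymptotically its whole budget. We prove this for regular i.i.d. inputs and large capacities, when $m$ units with total budget $o(1/(m\log^7 n))$ accompany $n$ supercritical units with budgets at least $1/n$.
- *The queue makes up the missing cushion.* If the budget of such a subcritical unit is also much larger than $1/n$, almost all of its wear occurs while its degradation queue is close to $a_i^*$.

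The threshold itself has a simple origin: below it, a unit overshoots when it responds to a price. The difficulty is to show that overshooting persists. Units may charge only in a surplus and discharge only in a deficit, so they cannot feed one another directly. The price also moves with the fleet and can repeatedly cancel a small oscillation. We use an energy identity to show that the supercritical units create price swings that restart the oscillation, after which it grows exponentially.

Section II reviews earlier work, and Section III gives the model. Sections IV and V treat cushions above and below the critical value. Section VI considers fleets with no supercritical units, and Section VII concludes.

**Notation:** We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$. For a process $Y_t$, let $\langle Y_t\rangle=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[Y_t]$. For events, $\langle\cdot\rangle$ is applied to their indicators. Positive constants $C$ and $c$ may change from line to line. They never depend on the number of units, the budgets, the initial state, or the weight $V$ introduced below.

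## II. RELATED WORKS

### A. Lyapunov Control and Queue Backlogs

The drift-plus-penalty method [2] has been applied to a single battery [3], to a fleet with degradation budgets [1], and to storage networks [4]. A recent online treatment of degradation is [5]. The guarantees in these works concern cost or reward, and feasibility. Our Lemma 2 is an instance of the standard drift argument of [1], [2].

The closest analysis of backlogs is by Huang and Neely [6], who relate the queue update to a dual subgradient step. Given a unique Lagrange multiplier, they show that the backlog typically lies within $O(\log V)$ or $O(\sqrt V\log V)$ of $V$ times that multiplier, depending on the shape of the dual function. A slack budget has multiplier zero. At this resolution, a queue resting on its floor cannot be distinguished from one at $a_i^*$, yet these correspond to an almost unused budget and an exhausted one. We know of no earlier result that determines which occurs.

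### B. Oscillation in Constant-Step Dynamics

Our threshold corresponds to the classical stability limit of gradient iterations, at which step size times curvature equals two. Cohen et al. [7] observed that neural network training hovers at this limit. Damian, Nichani, and Lee [8] explained this by *self-stabilization*: the oscillation reduces the curvature that causes it. The degradation queue provides the same kind of feedback, and we owe this interpretation to [8]. Their coupling theorem concerns deterministic gradient descent over a finite horizon and assumes a lower bound on the predicted oscillation. We treat a randomly driven, constrained system over an infinite horizon and prove that the oscillation recurs.

Chotibut et al. [9] show that learning in routing games can have correct average flows and yet a poor average cost. Instabilities of real-time electricity pricing and of primal-dual learning are studied in [10] and [11], respectively.

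## III. SYSTEM MODEL AND PROBLEM STATEMENT

### A. Aggregator-DS System

We use the model of [1], expressed in terms of the energy entering or leaving each battery. The state in slot $t$ is $A_t=(g_t,p_t)$, where $g_t\in[-g_{\max},g_{\max}]$ is the imbalance and $p_t$ is a bounded market price. Put $\sigma_t=1$ if $g_t\ge0$ (surplus) and $\sigma_t=-1$ otherwise (deficit).

The efficiency coefficients $0<\eta_c\le1\le\eta_d$ are common to all units. The stored energy of unit $i$ changes by $\sigma_tu_{i,t}$, where $u_{i,t}\ge0$. Its rate limit $r_i$ requires $u_{i,t}\le\eta_cr_i$ in a surplus and $u_{i,t}\le\eta_dr_i$ in a deficit. We assume $\eta_cr_i\ge r_0$ for a fixed $r_0>0$.

The aggregate change $B_t=\sigma_t\sum_iu_{i,t}$ must lie in $I(A_t)$, which is $[0,\eta_cg_t]$ in a surplus and $[\eta_dg_t,0]$ in a deficit. In particular, $\sum_iu_{i,t}\le G\triangleq\eta_dg_{\max}$. External sources clear the remaining imbalance, and the system cost is

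$$
w(A,B)=\begin{cases}-pB/\eta_c+C_s(g-B/\eta_c),&g\ge0,\\ p|B|+C_d(|g|-|B|/\eta_d),&g<0.\end{cases}\tag{1}
$$

Here $C_s$ and $C_d$ are increasing, continuously differentiable, and strongly convex.

Unit $i$ incurs the degradation cost $D_{i,t}=D_i(u_{i,t})$ and has a long-term budget $l_i>0$.

**C1:** Each $D_i$ belongs to a fixed finite family of twice continuously differentiable functions on $[0,G]$. It satisfies $D_i(0)=D_i'(0)=0$, and $D_i''$ is positive and nondecreasing.

Condition C1 includes quadratic costs. It excludes the cost $u^{1.5}$ used in the simulations of [1]. Let $d_i=D_i''(0)$, and let $\bar d$ bound all the second derivatives. Since $D_i'$ is convex,

$$
d_iu\le D_i'(u)\le D_i''(u)u\le\bar du,\qquad \tfrac12d_iu^2\le D_i(u)\le\tfrac12uD_i'(u).\tag{2}
$$

### B. Real-Time Algorithm

Each unit keeps an energy queue $K_{i,t}$, which is its stored energy minus a constant, and a degradation queue $J_{i,t}$. Given a weight $V>0$, the algorithm of [1] chooses the feasible amounts that minimize

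$$
\sum_i\big[J_{i,t}D_i(u_i)+\sigma_tK_{i,t}u_i\big]+Vw\Big(A_t,\sigma_t\sum_iu_i\Big).\tag{3}
$$

We take this minimization to be exact, as does the performance analysis in [1]. The queues then evolve as

$$
K_{i,t+1}=K_{i,t}+\sigma_tu_{i,t},\qquad J_{i,t+1}=\max\{J_{i,t}-l_i,\,a_i\}+D_{i,t}.\tag{4}
$$

Here $a_i\in(0,a_{\max}]$ is the cushion, $a_{\max}$ is fixed, and $J_{i,0}=a_i$. The initial values $K_{i,0}$ are arbitrary.

By [1, Lemma 5], the battery size constraints hold automatically when $V\le V_{\max}$, where $V_{\max}$ grows linearly with the smallest usable capacity. Large $V$ is thus the large-capacity regime of [1].

### C. Problem Statement

We wish to determine the upper and lower long-term wear,

$$
\overline D_i=\langle D_{i,t}\rangle,\qquad \underline D_i=\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[D_{i,t}].
$$

Define the *critical cushion*

$$
a_i^*\triangleq\frac1{2d_i},\tag{5}
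$$

and fix any margin $\epsilon\in(0,1)$. Unit $i$ is *well-cushioned* if $a_i\ge(1+\epsilon)a_i^*$, and *under-cushioned* if $a_i\le(1-\epsilon)a_i^*$.

## IV. WEAR ABOVE THE CRITICAL CUSHION

### A. Price Level and Queue Dynamics

The Karush-Kuhn-Tucker conditions for (3) provide a common price level $\lambda_t$. With $z_{i,t}=\sigma_t(\lambda_t-K_{i,t})$, they give

$$
z_{i,t}^+\ge J_{i,t}D_i'(u_{i,t}),\quad\text{with equality if }u_{i,t}<r_0.\tag{6}
$$

If $g_t=0$, we take $\lambda_t=\min_iK_{i,t}$. For a quadratic cost and an inactive rate limit, (6) reads $u_{i,t}=2(a_i^*/J_{i,t})z_{i,t}^+$. An active unit with $J_{i,t}<a_i^*$ therefore ends the slot farther from $\lambda_t$ than it began.

Let $Q_{i,t}=(J_{i,t}-a_i-l_i)^+$. Then $J_{i,t+1}-a_i=Q_{i,t}+D_{i,t}$ and $(J_{i,t}-a_i)^2\ge Q_{i,t}^2+2l_iQ_{i,t}$. Hence

$$
\tfrac12(J_{i,t+1}-a_i)^2-\tfrac12(J_{i,t}-a_i)^2\le-l_iQ_{i,t}+J_{i,t}D_{i,t}+\tfrac12D_{i,t}^2.\tag{7}
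$$

We also have $J_{i,t}\le C+Q_{i,t}$. This is immediate if $l_i\le D_i(G)$. Otherwise $Q_{i,t}\equiv0$ and $J_{i,t}\le a_i+D_i(G)$.

### B. Spread of the Energy Queues

For a set $\mathcal H$ of $n$ units, let $\bar K_t$ and $\bar J_t$ be the averages of their queues. With sums taken over $\mathcal H$, define

$$
\Phi_t=\tfrac12\sum_j(K_{j,t}-\bar K_t)^2,\quad X_t=\sum_ju_{j,t},\quad R_t=\sum_jz_{j,t}u_{j,t},\quad \nu_t=\sigma_t(\lambda_t-\bar K_t).
$$

Thus $\Phi_t$ is the spread of the group, $X_t$ is its load, and $\nu_t$ is the average of the $z_{j,t}$.

*Lemma 1:* For every set $\mathcal H$,

$$
\Phi_{t+1}-\Phi_t=\Big(\nu_t-\frac{X_t}{2n}\Big)X_t-\sum_{j\in\mathcal H}\Big(z_{j,t}-\frac{u_{j,t}}2\Big)u_{j,t}.\tag{8}
$$

Suppose that C1 holds, the units of $\mathcal H$ are well-cushioned, and $n\ge C$. With $\kappa=\epsilon/(2+2\epsilon)$, the sum in (8) is at least $2\kappa R_t$, and

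$$
G\nu_t^+\le\kappa R_t+C\bar J_t/n,\tag{9}
$$

$$
\Phi_{t+1}-\Phi_t\le C\bar J_t/n-\kappa R_t-\nu_t^-X_t.\tag{10}
$$

*Proof:* See Appendix A. ■

*Theorem 1:* Under C1, there is a constant $C_0$ with the following property. Let $\mathcal H$ consist of $n\ge C_0$ well-cushioned units with budgets $l_j\ge C_0/n^2$, within an arbitrary fleet. For every input sequence, every $V$, and every $T$,

$$
\sum_{t<T}\Big[\sum_{j\in\mathcal H}(D_{j,t}+l_jQ_{j,t})+R_t+\nu_t^-X_t\Big]\le C\Big(\Phi_0+\frac Tn\Big).\tag{11}
$$

In particular, the total long-term wear of $\mathcal H$ is $O(1/n)$.

*Proof:* See Appendix B. ■

This order cannot be improved when the group carries a nonvanishing load. By (2), any division of a load $X$ among $n$ units causes wear at least $cX^2/n$.

## V. WEAR BELOW THE CRITICAL CUSHION

### A. Optimal Aggregate Response

Let the states $A_t$ be i.i.d., with both signs of $g_t$ having positive probability. Consider the relaxed problem

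$$
w^*=\min\{\mathbb E[w(A,U(A))]:\ U(A)\in I(A),\ \mathbb E[U(A)]=0\}.
$$

By strong convexity it has an almost surely unique solution $U$. We write $U_t=U(A_t)$ and require the following regularity.

**C2:** The states are i.i.d. as above. For some $u_0>0$, both $u_0$ and $-u_0$ belong to the support of $U_t$. Moreover, $\Pr(0<|U_t|\le x)\le Cx$ for all $x>0$.

Condition C2 holds if the price is a nonnegative constant and $g_t$ has a bounded density with support $[-g_{\max},g_{\max}]$; see Appendix C. This covers the input law simulated in [1].

We keep the input law fixed and consider a sequence of fleets indexed by $n\to\infty$.

**C3:** The fleet consists of a set $\mathcal H$ of $n$ well-cushioned units with budgets at least $1/n$, and a set $\mathcal M$ of $m\ge1$ further units. The weight satisfies $V\ge n^3$. If $\Pr(U_t=0)=0$, it suffices that $V\ge\log^8n$.

The number $m$, the budgets, the cushions, and the initial states may all vary with $n$.

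*Lemma 2:* Under C1–C3, for large $n$, every unit satisfies $\overline D_i\le l_i$, and

$$
\langle w(A_t,B_t)\rangle\le w^*+C/V,\qquad\langle(B_t-U_t)^2\rangle\le C/V.\tag{12}
$$

No policy with bounded energy states has long-term cost below $w^*$.

*Proof:* See Appendix C. ■

The bound (12) holds whatever the cushions in $\mathcal M$ are, and its proof also applies when $\mathcal M$ is removed. Wear on $\mathcal M$ therefore brings no asymptotic reduction in cost.

### B. Exhaustion of the Budget

*Theorem 2:* Assume C1–C3 and

$$
m\sum_{i\in\mathcal M}\overline D_i=o(\log^{-7}n),\tag{13}
$$

which holds in particular if $m\sum_{i\in\mathcal M}l_i=o(\log^{-7}n)$. In each fleet, choose any under-cushioned unit $i\in\mathcal M$. Then, as $n\to\infty$:

1) Both $\underline D_i/l_i$ and $\overline D_i/l_i$ tend to $1$.

2) For every fixed $\delta\in(0,1)$, $\langle J_{i,t}\le(1-\delta)a_i^*\rangle\to0$.

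3) If also $nl_i\to\infty$, then $\langle|J_{i,t}-a_i^*|\,D_{i,t}\rangle=o(l_i)$.

*Proof:* See Appendix F, which uses the two lemmas of Section V-C. ■

Part 2 explains Part 1. Away from its floor, the degradation queue drains at rate $l_i$, so it can remain there only if wear replenishes it at the same rate.

*Corollary 1 (Zero-One Law):* Assume C1–C3, and let all units have a common budget $l$ with $nl\to\infty$ and $m^2l\log^7n\to0$. The fraction of the budget spent tends to $0$ for every unit of $\mathcal H$, and to $1$ for every under-cushioned unit.

*Proof:* Theorem 1 gives $\overline D_j\le C/n=o(l)$ on $\mathcal H$. Theorem 2 gives the other claim. ■

*Corollary 2:* Assume C1–C3, and let $\mathcal M$ consist of one under-cushioned unit $i$ with an arbitrary budget. Then
$$\overline D_i\ge(1-o(1))\min\{l_i,\log^{-8}n\}.$$

*Proof:* Along any subsequence on which $\overline D_i<\log^{-8}n$, condition (13) holds, so $\overline D_i/l_i\to1$. ■

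With a fixed budget, this one unit thus incurs at least $cn/\log^8n$ times the wear of all the other units together.

*Remark on the Choice of $a_i$:* Taking $a_i=1/d_i$ makes every unit well-cushioned. This choice requires no input statistics and does not depend on $V$, so it preserves the $O(1/V)$ cost gap of [1].

### C. Instability of Quiet Operation

Let $\xi=\log^{-3}n$. Put $\zeta=1/n$ if $\Pr(U_t=0)>0$, and $\zeta=\xi$ otherwise. Call slot $t$ *quiet* if

$$
\sum_{i\in\mathcal M}u_{i,t}\le\xi\quad\text{and}\quad|B_t-U_t|\le\zeta.
$$

For large $n$, a quiet slot satisfies $\big|X_t-|U_t|\big|\le2\xi$. By (2), $(\sum_{\mathcal M}u_{i,t})^2\le Cm\sum_{\mathcal M}D_{i,t}$. Markov's inequality, (12), and (13) therefore give

$$
\langle\text{slot $t$ is not quiet}\rangle\le\frac{Cm}{\xi^2}\sum_{i\in\mathcal M}\overline D_i+\frac C{V\zeta^2}=o\Big(\frac1{\log n}\Big).\tag{14}
$$

Define $\Gamma_t=n\Phi_t+\bar J_t$ for the set $\mathcal H$. The next lemma shows that the well-cushioned units are tightly grouped most of the time.

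*Lemma 3:* Under C1–C3 and (13), $\lim_{\theta\to\infty}\limsup_{n\to\infty}\langle\Gamma_t>\theta\rangle=0$.

*Proof:* See Appendix D. ■

The main step is that a subcritical degradation queue then ends quiet operation within logarithmic time, with probability bounded away from zero.

*Lemma 4:* Assume C1–C3, and fix $\delta\in(0,1)$ and $\theta>0$. There are constants $\beta,C_1>0$ such that the following holds for large $n$, with $L=\lceil C_1\log n\rceil$. Let $i\in\mathcal M$, and condition on any history for which

$$\Gamma_t\le\theta,\qquad J_{i,t}\le(1-\delta)a_i^*.$$

Then, with probability at least $\beta$, one of the slots $t,\dots,t+L-1$ is not quiet.

*Proof:* See Appendix E. ■

## VI. EXTENSION TO FLEETS WITHOUT WELL-CUSHIONED UNITS

Theorem 2 needs a large well-cushioned group. For an alternating signal, the conclusion of Theorem 1 can fail below the threshold with no condition on the other units.

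*Proposition 1:* Assume C1, a constant price $p\ge0$, and $a_1<a_1^*$. Choose $u>0$ small enough that

$$
u\le\min\{r_0,\eta_cg_{\max}\},\qquad D_1(u)\le l_1,\qquad (a_1+D_1(u))D_1'(u)<u/2.
$$

Let $g_t$ alternate between $u/\eta_c$ and $-u/\eta_d$. For every fleet containing unit 1 and every $V$, there is a nonempty open set of initial energy queues from which unit 1 clears the entire imbalance in every slot.

*Proof:* See Appendix G. ■

In particular, $N$ identical subcritical units can have total wear $D_1(u)$ however large $N$ is, whereas well-cushioned units have total wear $O(1/N)$.

## VII. CONCLUSION AND FUTURE WORK

The cost cushion of [1] controls battery wear as well as cost and convergence speed. Under C1, its critical value is $1/(2D_i''(0))$. Well-cushioned units with adequate budgets share the load with wear of optimal order. Under the conditions of Theorem 2, an under-cushioned unit spends its whole budget for no asymptotic gain in cost.

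We have not determined the wear under random inputs when most units are under-cushioned and (13) fails. The behavior exactly at the threshold, unequal efficiencies, and degradation costs outside C1 also remain open.

## APPENDIX A: PROOF OF LEMMA 1

We omit the time index. We have $K_j-\bar K=\sigma(\nu-z_j)$, and this quantity changes by $\sigma(u_j-X/n)$. Expanding the squares and using $\sum_jz_j=n\nu$ gives (8).

If $u_j>0$, then (2) and (6) give $z_j\ge a_jd_ju_j\ge(1+\epsilon)u_j/2$. Therefore

$$
(z_j-u_j/2)u_j\ge2\kappa z_ju_j\ge\epsilon u_j^2/2.\tag{15}
$$

Take $n$ so large that $G/(\kappa n)<r_0$. If $u_j\ge G/(\kappa n)$, then $z_j^+\le\kappa nz_ju_j/G$. Otherwise equality holds in (6), and $z_j^+\le J_j\bar dG/(\kappa n)$. Averaging over $j$ gives (9). Inequality (10) follows from (8), (9), (15), and $X\le G$.

## APPENDIX B: PROOF OF THEOREM 1

By (2) and (6), $R_t\ge2\sum_jJ_{j,t}D_{j,t}$. On $\mathcal H$ we have $J_{j,t}\ge1/(2\bar d)$ and $D_{j,t}\le C$. Summing (7) thus yields

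$$
\sum_{t<T}\sum_{j\in\mathcal H}(D_{j,t}+l_jQ_{j,t})\le C\sum_{t<T}R_t.\tag{16}
$$

Let $l=\min_{\mathcal H}l_j$. Sum (10), and apply $J_{j,t}\le C+Q_{j,t}$ and (16):

$$
\sum_{t<T}(\kappa R_t+\nu_t^-X_t)\le\Phi_0+\frac{CT}n+\frac C{n^2l}\sum_{t<T}R_t.
$$

For large $C_0$, the last coefficient is at most $\kappa/2$. Moving that term to the left and applying (16) again proves (11).

## APPENDIX C: PROOF OF LEMMA 2

Let $\Psi_t=\frac12\sum_i[(J_{i,t}-a_i)^2+K_{i,t}^2]$, summed over the whole fleet. By (4) and (7), the quantity $\Psi_{t+1}-\Psi_t+Vw(A_t,B_t)$ is at most $C-\sum_il_iQ_{i,t}$ plus the minimum of (3).

For large $n$, it is feasible to assign $|U_t|/n$ to each unit of $\mathcal H$ and zero to the others. The minimum of (3) is therefore at most

$$
\sum_{j\in\mathcal H}(C+Q_{j,t})\frac{\bar dG^2}{2n^2}+\bar K_tU_t+Vw(A_t,U_t).
$$

Since $l_j\ge1/n$ and $\mathbb E[\bar K_tU_t]=0$, we obtain

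$$
\mathbb E[\Psi_{t+1}-\Psi_t]+V\mathbb E[w(A_t,B_t)]\le C+Vw^*.
$$

Summation gives the first bound in (12). For each fixed fleet it also gives $\mathbb E\Psi_T=O(T)$, so $\mathbb EJ_{i,T}$ and $\mathbb E|K_{i,T}|$ are $O(\sqrt T)$. By (4), $\overline D_i\le l_i$ and $\frac1T\sum_{t<T}\mathbb EB_t\to0$.

Both signs of $g_t$ occur, so zero is interior to the attainable values of $\mathbb E U$. Hence there is a Lagrange multiplier $\gamma$ such that $U(A)$ almost surely minimizes $w(A,B)+\gamma B$ over $I(A)$. Strong convexity gives

$$
w(A_t,B_t)+\gamma B_t\ge w(A_t,U_t)+\gamma U_t+c(B_t-U_t)^2.
$$

Averaging proves the second bound in (12). It also proves the lower bound $w^*$ for any policy with bounded energy states.

Finally, we verify the example following C2. For a constant price $p\ge0$, the pointwise minimization gives

$$U=\eta_c(g-q_s)^+-\eta_d(-g-q_d)^+$$

with constants $q_s,q_d\ge0$. Here $q_s>0$ requires $\eta_c\gamma>p$, while $q_d>0$ requires $\gamma<p$. One of the constants is therefore zero, and $\mathbb EU=0$ forces $U$ to take both signs. Its support is an interval with zero in its interior, and its law has a bounded density apart from a possible atom at zero.

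## APPENDIX D: PROOF OF LEMMA 3

Let $Y_t=n(R_t+\nu_t^-X_t)+\max_{\mathcal H}J_{j,t}$. Since $l_j\ge1/n$ and $\max_{\mathcal H}J_{j,t}\le C+\sum_{\mathcal H}Q_{j,t}$, Theorem 1 gives $\langle Y_t\rangle\le C$. In particular, $\langle\bar J_t\rangle\le C$.

The event $E_t=\{U_t\ge u_0/2,\ U_{t+1}\le-u_0/2\}$ is independent of $\Phi_t$ and has a fixed probability $q>0$. Fix $\Lambda>0$. Suppose that $E_t$ occurs, that slots $t$ and $t+1$ are quiet, and that $Y_t,Y_{t+1}\le\Lambda$.

For large $n$, the following holds in each of the two slots. First, $X\ge u_0/4$, so $\nu^-\le4\Lambda/(u_0n)$. Second, $\sum_ju_j^2\le2R\le2\Lambda/n$, so every $u_j<r_0$ and (6) gives $z_j^+\le\Lambda\bar du_j$. Since $\sigma(\bar K-K_j)=z_j-\nu$, it follows that

$$
\sum_{j\in\mathcal H}\big([\sigma(\bar K-K_j)]^+\big)^2\le C_\Lambda/n,
$$

where $C_\Lambda$ depends on $\Lambda$.

In slot $t$ this controls the queues below the mean, and in slot $t+1$ it controls those above the mean. Slot $t$ is a surplus, so

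$$K_{j,t}-\bar K_t\le K_{j,t+1}-\bar K_{t+1}+G/n.$$

Hence $n\Phi_t\le C_\Lambda'$ for another constant $C_\Lambda'$. Independence, Markov's inequality, and (14) now yield

$$
q\,\langle n\Phi_t>C_\Lambda'\rangle\le C/\Lambda+o(1).
$$

Letting $\Lambda\to\infty$ and using $\langle\bar J_t\rangle\le C$ completes the proof.

## APPENDIX E: PROOF OF LEMMA 4

Relabel slot $t$ as slot $0$. We construct an event of probability at least $\beta$ on which slots $0,\dots,L-1$ cannot all be quiet. Constants may depend on $\delta$ and $\theta$, but $C$ and $c$ do not depend on the parameters $\tau$ and $k_0$ chosen below. We take $n$ large after all parameters are fixed.

*Step 1: Consequences of quiet operation.* Suppose all $L$ slots are quiet. Then $u_{i,k}\le\xi<r_0$ and $J_{i,k}\le(1-\delta)a_i^*+CL\xi^2$ throughout. Thus $J_{i,k}D_i''(\xi)\le(1-\delta)/2+o(1)$. By (2) and (6),

$$
u_{i,k}\ge hz_{i,k}^+,\qquad h\triangleq\frac2{1-\delta/2}>2.
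$$

Let $y_k=K_{i,k}-\bar K_k$. Since $z_{i,k}=\nu_k-\sigma_ky_k$,

$$
\sigma_ky_{k+1}\ge\sigma_ky_k+h(\nu_k-\sigma_ky_k)^+-X_k/n.\tag{17}
$$

The average $\bar J_k$ grows by at most $C/n$ per slot, so it stays below $\theta+1$. Summing (10) and then using (9) gives

$$
\sum_{s\le k}|\nu_s|X_s\le C(k+1)/n,\qquad k<L.\tag{18}
$$

*Step 2: Starting the oscillation.* Fix $0<\tau\le u_0/4$ and an integer $k_0\ge2$. By C2, the event

$$
F_1=\{|U_k-(-1)^ku_0|\le\tau\text{ for all }0\le k<k_0\}
$$

has positive probability independent of $n$. On $F_1$, the first $k_0$ slots satisfy $\sigma_k=(-1)^k$ and $|X_k-u_0|\le2\tau$. In particular, $X_k\ge u_0/2$.

Put $\omega_k=\nu_k-X_k/(2n)$. By (8) and (15),

$$
\omega_kX_k\ge\Phi_{k+1}-\Phi_k+\frac{\epsilon X_k^2}{2n}.
$$

For $k\le k_0$, it follows that $\sum_{s<k}\omega_sX_s\ge(ck-\theta)/n$. Also, (18) gives $\sum_{s<k}(|\nu_s|+|\omega_s|)\le Ck/n$. Replacing $X_s$ by $u_0$ thus changes the former sum by at most $C\tau k/n$. We fix $\tau$ small enough, independently of $k_0$, that

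$$
\sum_{s<k}\omega_s\ge(ck-C)/n,\qquad k\le k_0.\tag{19}
$$

Let $v_k=-(-1)^ky_k$. For $k<k_0$, (17) becomes

$$v_{k+1}\ge-v_k+h(\nu_k+v_k)^+-X_k/n.$$

Using $hx^+\ge x$ gives $v_1\ge\nu_0-G/n\ge-C/n$, whatever the value of $y_0$. Using $hx^+\ge2x+(h-2)x^+$ gives

$$
v_{k+1}\ge v_k+2\omega_k+(h-2)(\nu_k+v_k)^+.\tag{20}
$$

Drop the last term of (20) and sum from slot $1$. By (19) and $|\omega_0|\le C/n$, we get $v_k\ge(ck-C)/n$ for $1\le k\le k_0$. Now sum (20) again, retaining the last term and using $(\nu_k+v_k)^+\ge v_k-|\nu_k|$. This yields

$$
|y_{k_0}|\ge(ck_0^2-Ck_0)/n.\tag{21}
$$

*Step 3: Exponential growth.* For $k\ge0$, let $I_k$ indicate that $U_{k_0+k}$ is nonzero and has the sign opposite to $y_{k_0+k}$, where $y=0$ counts as positive. Given the past, $I_k=1$ has probability at least

$$\pi=\min\{\Pr(U>0),\Pr(U<0)\}>0.$$

Set $\alpha=h-1>1$ and $S_k=\sum_{s<k}I_s$. Define $\rho\in(0,1)$ by $\rho^2=1-\pi(1-1/\alpha)$. Conditional on the history before slot $k_0$, we have $\mathbb E[\alpha^{-S_k}]\le\rho^{2k}$.

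Choose $C_2$ large and $c_2$ small. By Markov's inequality and C2, respectively, each of the following has conditional probability at least $3/4$:

$$
\sum_{k\ge0}(k+1)^3\rho^{-k}\alpha^{-S_k}\le C_2,\tag{22}
$$

$$
U_{k_0+k}=0\quad\text{or}\quad|U_{k_0+k}|\ge c_2(k+1)^{-2},\qquad\text{for every }k\ge0.\tag{23}
$$

These probabilities concern the actual process and involve no conditioning on quietness. Let $F_2$ be the event that both hold. Then $\Pr(F_1\cap F_2)\ge\beta\triangleq\Pr(F_1)/2$.

Suppose that $F_1\cap F_2$ occurs and all $L$ slots are quiet. For $s=k_0+k<L$, we claim that

$$
|y_{s+1}|\ge\alpha^{I_k}|y_s|-Ck_0(k+1)^3/n.\tag{24}
$$

*Case 1: $I_k=1$.* Since $\xi L^2\to0$, (23) gives $X_s\ge c_2/(2(k+1)^2)$. Then (18) gives $|\nu_s|\le Ck_0(k+1)^3/n$. As $\sigma_sy_s=-|y_s|$, inequality (17) yields $|y_{s+1}|\ge\alpha|y_s|-h|\nu_s|-G/n$.

*Case 2: $I_k=0$ and $U_s\ne0$.* Here $\sigma_sy_s=|y_s|$, and (17) yields $|y_{s+1}|\ge|y_s|-G/n$.

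*Case 3: $U_s=0$.* This has probability zero unless $\zeta=1/n$. In that case quietness gives $|B_s|\le1/n$, so $|y_{s+1}-y_s|\le1/n$.

This proves (24). Divide it by $\alpha^{S_{k+1}}$, sum, and apply (22):

$$
\alpha^{-S_k}|y_{k_0+k}|\ge|y_{k_0}|-CC_2k_0/n.
$$

The lower bound (21) is quadratic in $k_0$, whereas this error is linear. We can therefore fix $k_0$ so that $|y_{k_0}|\ge1/n$ and the right side is at least $|y_{k_0}|/2$. Applying (22) once more gives

$$
|y_{k_0+k}|\ge\rho^{-k}|y_{k_0}|/(2C_2),\qquad k\le L-k_0.
$$

However, $y$ changes by at most $G$ per slot. Hence $\rho^{-k}\le2C_2(1+Gkn)$. With $C_1=2/\log(1/\rho)$ and $k=L-k_0$, the left side is at least $\rho^{k_0}n^2$ and the right side is $O(n\log n)$. This is a contradiction for large $n$.

## APPENDIX F: PROOF OF THEOREM 2

We first prove Part 2. By Lemma 4 and (14), for fixed $\theta$,

$$
\beta\,\big\langle\Gamma_t\le\theta,\ J_{i,t}\le(1-\delta)a_i^*\big\rangle\le L\,\langle\text{slot $t$ is not quiet}\rangle\to0.
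$$

Letting $\theta\to\infty$ and applying Lemma 3 proves the claim.

For Part 1, (4) gives $D_{i,t}=J_{i,t+1}-J_{i,t}+\min\{l_i,J_{i,t}-a_i\}$. Sum this identity, use $J_{i,T}\ge J_{i,0}$, and apply Part 2 with $\delta=\epsilon/2$. We obtain

$$
\underline D_i\ge(1-o(1))\min\{l_i,\epsilon a_i^*/2\}.
$$

By (13), $\overline D_i\to0$. Hence $l_i\to0$, and the minimum equals $l_i$ for large $n$. Lemma 2 supplies $\overline D_i\le l_i$.

For Part 3, apply (8) to $\mathcal H\cup\{i\}$, and denote the spread of this set by $\Phi_t'$. Its load is at most $G$, and its average of the $z_{j,t}$ is at most $\nu_t^++z_{i,t}^+/n$. By (9) and (15),

$$
(z_{i,t}-u_{i,t}/2)u_{i,t}\le\Phi_t'-\Phi_{t+1}'+C\bar J_t/n+Gz_{i,t}^+/n.\tag{25}
$$

From (2) and (6),

$$
z_{i,t}^+\le C(z_{i,t}u_{i,t}+J_{i,t}),\qquad z_{i,t}u_{i,t}\ge2J_{i,t}D_{i,t},\qquad u_{i,t}^2/2\le2a_i^*D_{i,t}.
$$

From (7), $\sum_{t<T}J_{i,t}\le CT+l_i^{-1}\sum_{t<T}(J_{i,t}+C)D_{i,t}$. Summing (25) therefore gives

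$$
\Big(2-\frac Cn-\frac C{nl_i}\Big)\sum_{t<T}J_{i,t}D_{i,t}\le\Big(2a_i^*+\frac C{nl_i}\Big)\sum_{t<T}D_{i,t}+\Phi_0'+\frac Cn\sum_{t<T}(1+\bar J_t).
$$

Since $nl_i\to\infty$ and $\langle\bar J_t\rangle\le C$, we have $\langle J_{i,t}D_{i,t}\rangle\le(1+o(1))a_i^*l_i$. Together with Part 1, this gives

$$
\langle(J_{i,t}-a_i^*)D_{i,t}\rangle\le o(l_i).\tag{26}
$$

Next fix $\delta\in(0,1/2)$ and let $f(J)=\min\{J,(1-\delta)a_i^*\}$. Since $J_{i,t+1}\ge J_{i,t}-l_i+D_{i,t}$ and $D_{i,t}$ is bounded, there is $c_\delta>0$ such that

$$
f(J_{i,t+1})-f(J_{i,t})\ge c_\delta D_{i,t}\mathbf 1\big(J_{i,t}\le(1-2\delta)a_i^*\big)-l_i\mathbf 1\big(J_{i,t}\le(1-\delta)a_i^*+l_i\big).
$$

The left side telescopes to a bounded quantity. The last indicator has frequency $o(1)$ by Part 2, because $l_i\to0$. Thus the wear incurred while $J_{i,t}\le(1-2\delta)a_i^*$ is $o(l_i)$, and

$$\langle(a_i^*-J_{i,t})^+D_{i,t}\rangle\le2\delta a_i^*l_i+o(l_i).$$

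As $\delta$ is arbitrary, this average is $o(l_i)$. Combining it with (26) and $|x|=x+2x^-$ proves Part 3.

## APPENDIX G: PROOF OF PROPOSITION 1

Start with a surplus slot. Take $K_{1,0}$ sufficiently close to $Vp-u/2$ and all other $K_{j,0}$ sufficiently close to $Vp$. For any $\lambda$, the objective (3) equals

$$
\sum_j\big[J_jD_j(u_j)-\sigma(\lambda-K_j)u_j\big]+\big[Vw(A,B)+\lambda B\big].\tag{27}
$$

Suppose $J_1\le a_1+D_1(u)$, as is true initially. In a surplus slot, set $\lambda=K_1+J_1D_1'(u)$. By the choice of $u$, this level is below $Vp$ and below every $K_j$ with $j\ne1$. The allocation $u_1=u$, $u_j=0$ then minimizes each term of the sum in (27). It also minimizes the last bracket, which is decreasing in $B$ by (1). It is therefore the unique solution.

In the following deficit slot, $K_1$ is close to $Vp+u/2$. The level $\lambda=K_1-J_1D_1'(u)$ exceeds $Vp$ and every other $K_j$. The last bracket in (27) is now decreasing in $|B|$, so the same allocation is optimal.

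After these two slots, all energy queues are back at their initial values. Since $D_1(u)\le l_1$, the bound on $J_1$ is preserved in each slot. Induction completes the proof.
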